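\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A One-Potential Proof for Stochastic Strongly Convex Optimization\\
with a Logarithmic Number of Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Epro-SGD method of Chen, Yang, Lin, Zhang and Chang, which
minimizes a strongly convex function under a convex inequality constraint at the
optimal rate $O(1/T)$, with at most $\log_2(T/4)$ projections. We give a short
proof of this guarantee. It follows a single potential, which grows by at most a
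constant plus a noise term at each gradient step, and does not grow when an
epoch is averaged, projected and restarted. The result is one inequality that
holds along every run. Its expectation is the main theorem of Chen et al., with
a smaller constant. Its exponential moment gives their high probability theorem,
without their diameter parameter or their $\log\log T$ factor.
\end{abstract}

\section{INTRODUCTION}

A step of stochastic gradient descent (SGD) is cheap, but keeping the iterate
feasible may not be. Under a semidefinite constraint, for example, each
projection calls for an eigendecomposition. This has motivated methods that let
the iterates leave the feasible set and bring them back only occasionally.

The problem studied in this paper is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ f(x)\qquad \text{s.t.}\quad c(x)\le 0,
\end{equation}
where $f:\R^d\to\R$ is $\beta$-strongly convex and is accessed through
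stochastic subgradients, and $c:\R^d\to\R$ is convex and known. The Epro-SGD
method of Chen et al.~\cite{chen} runs SGD on a penalized objective in epochs of
doubling length, and projects once per epoch. Their main result
\cite[Theorem~1]{chen} says that, for a budget of $T$ iterations, it makes at
most $\log_2(T/4)$ projections and returns a feasible point whose expected error
is at most
\begin{equation}\label{eq:target}
\frac{32\mu^2G^2}{\beta(T+8)}.
\end{equation}
The constants $\mu>1$ and $G$ are recalled in Section~\ref{sec:setup}. A
separate and longer argument gives a high probability version
\cite[Theorem~2]{chen}.

In this paper we derive both results from one telescoping sum. We weight each
epoch by its length. Every gradient step then costs the same amount, and what an
epoch has accumulated pays for the start of the next, so the rate is obtained by
counting steps. Probability enters only after the sum has been formed. For the
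algorithm and parameters of~\cite{chen} we obtain Eq.~(\ref{eq:target}) with
$\mu$ in place of $\mu^2$.

\section{RELATED WORK}

SGD with few projections was introduced by Mahdavi et al.~\cite{mahdavi}, who
obtained the rate $O(\log T/T)$ for strongly convex problems. Chen et
al.~\cite{chen} removed the logarithm by adopting the epochs of Hazan and
Kale~\cite{hk}. Their proof has four stages: (i)~an error bound for the
constraint, from Lagrange duality; (ii)~an SGD bound for one epoch;
(iii)~an estimate of the infeasibility of the epoch average, which transfers the
SGD bound to the projected point and loses a factor $\mu$; and (iv)~the
induction of~\cite{hk}, which compares the expected errors with a sequence of
target values. Yang, Lin and Zhang~\cite{ylz} made stages (i) and (iii) into a
general reduction, with the same factor $\mu$. They deduced that a different
algorithm attains the optimal rate with one projection.

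The closest work on the geometric side is that of Cotter, Gupta and
Pfeifer~\cite[Lemma~1]{cotter}, who showed that projection does not increase the
penalized objective. This is a form of the classical exact penalty
principle~\cite{clarke}. Our Lemma~\ref{lem:proj} is their inequality with a
distance term added, and we prove it without multipliers. Substituting their
lemma for stages (i) and (iii) is the shortest route to Eq.~(\ref{eq:target})
that we can assemble from earlier results. Our potential is a telescoped,
pathwise replacement for the two stages that remain. Against that route, the
saving on the expected bound alone is modest: the target sequence and the
epoch-by-epoch expectations disappear. The larger saving is that the high
probability bound no longer needs an analysis of its own.

Weights that grow linearly in time were used for SGD without restarts by
Lacoste-Julien, Schmidt and Bach~\cite{lsb}, and the amortized style of argument
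is surveyed by Bansal and Gupta~\cite{bg}. The idea of letting strong convexity
control the noise appears in Kakade and Tewari~\cite{kt}, and is carried out
in~\cite{mahdavi,chen} through Bernstein's inequality and a dyadic decomposition
of the variance. We use an exponential moment directly, a standard device that
is applied to SGD in, e.g.,~\cite{liu}. For SGD with weighted averaging and a
projection at every step, the tail bound $O(\log(1/\delta)/T)$ was proved by
Harvey, Liaw and Randhawa~\cite{hlr} from a generalized Freedman inequality.

\section{ANALYSIS OF EPOCH-PROJECTION SGD}

We first fix the assumptions and prove the one geometric fact that is needed.
We then state the algorithm and bound its error.

\subsection{SETUP AND BACKGROUND}\label{sec:setup}

Let $\D=\{x: c(x)\le0\}$ be nonempty and let $x_*$ solve Eq.~(\ref{eq:prob}).
Norms are Euclidean, and $\Pj_{\mathcal C}$ is the projection onto a closed
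convex set $\mathcal C$. At a point $x$ the oracle returns a random vector
$g(x)$ whose mean given the past, written $f'(x)$, lies in $\partial f(x)$. The
assumptions are those of~\cite{chen}:
\begin{enumerate}
\item[A1.] $\|g(x)\|\le G_1$, and hence $\|f'(x)\|\le G_1$.
\item[A2.] $\|v\|\le G_2$ for all $v\in\partial c(x)$.
\item[A3.] $\|v\|\ge\rho>0$ whenever $c(x)=0$ and $v\in\partial c(x)$.
\end{enumerate}
Fix $\lambda>G_1/\rho$, write $[s]_+=\max(s,0)$, and set
\[
F(x)=f(x)+\lambda[c(x)]_+,\qquad G^2=G_1^2+\lambda^2G_2^2,\qquad
\mu=\frac{\rho}{\rho-G_1/\lambda}>1 .
\]

\noindent\textbf{Remarks}~A strongly convex function cannot have bounded
subgradients on all of $\R^d$, so we use A1 and A2 only at the points $x_t^k$
generated by the algorithm, including its output. We also allow the gradient
steps to be confined to a simple closed convex set $\B\ni x_*$, such as a ball,
as in~\cite{mahdavi}. The algorithm of~\cite{chen} is the case $\B=\R^d$. The
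supplement compares our wording of the assumptions with theirs.

\medskip
We use two textbook facts about a closed convex set $\mathcal C$. First,
$\Pj_{\mathcal C}$ does not increase the distance to any point of $\mathcal C$.
Second, if a convex function $\phi:\R^d\to\R$ attains its minimum over
$\mathcal C$ at $y$, then some $v\in\partial\phi(y)$ satisfies
$\ip{v}{z-y}\ge0$ for all $z\in\mathcal C$ \cite[Theorem~27.4]{rock}. For the
strongly convex function $f$, the second fact gives
\begin{equation}\label{eq:growth}
f(x)-f(x_*)\ge\frac\beta2\|x-x_*\|^2\qquad\text{for } x\in\D .
\end{equation}

We measure progress by the convex function
\[
H(x)=F(x)-f(x_*)+\frac\beta4\|x-x_*\|^2 .
\]

\begin{lem}\label{lem:proj}
Let $x\in\R^d$ and $y=\Pj_\D[x]$. If A3 holds, and A1 holds at $y$, then
$H(y)\le H(x)$.
\end{lem}
\begin{proof}
We may assume $R=\|x-y\|>0$. The open ball of radius $R$ about $x$ contains no
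feasible point, so $c\ge0$ on its closure. Thus $c(y)=0$, and $y$ minimizes $c$
over the closed ball. Take $v\in\partial c(y)$ with $\ip{v}{z-y}\ge0$ on that
ball. By A3, $\|v\|\ge\rho$, and the choice $z=x-Rv/\|v\|$ gives
\[
c(x)\ge\ip{v}{x-y}\ge R\|v\|\ge\rho R .
\]
Also $f(x)\ge f(y)-G_1R$ by A1 at $y$. Hence
$F(x)\ge f(y)+(\lambda\rho-G_1)R\ge F(y)$. Finally, $\|x-x_*\|\ge\|y-x_*\|$.
\end{proof}

\subsection{MAIN RESULTS}

Epro-SGD is recalled in Algorithm~\ref{alg:epro}. We write $k^\dagger$ for the
number of epochs it completes, which is also its number of projections onto
$\D$. Its output is $x_1^{k^\dagger+1}$.

\begin{algorithm}[ht]
\caption{Epro-SGD~\cite{chen}}\label{alg:epro}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$, first epoch length $T_1$, first step size
$\eta_1$, a point $x_1^1\in\D$; set $k=1$
\WHILE{$T_1+\dots+T_k\le T$}
\FOR{$t=1,\dots,T_k$}
\STATE $x^k_{t+1}=\Pj_\B\big[x^k_t-\eta_k\big(g(x^k_t)+\lambda h^k_t\big)\big]$,
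where $h^k_t$ is a subgradient of $[c(\cdot)]_+$ at $x^k_t$
\ENDFOR
\STATE $x_1^{k+1}=\Pj_\D[\widehat x^k]$, where
$\widehat x^k=\frac1{T_k}\sum_{t=1}^{T_k}x^k_t$
\STATE $T_{k+1}=2T_k$, \ $\eta_{k+1}=\eta_k/2$, \ $k\leftarrow k+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Put $r^k_t=\|x^k_t-x_*\|^2$. The noise enters through
\[
\xi^k_t=\ip{f'(x^k_t)-g(x^k_t)}{x^k_t-x_*}-\frac\beta4\,r^k_t,
\qquad
M_K=\sum_{k=1}^K\sum_{t=1}^{T_k}T_k\,\xi^k_t .
\]
The next lemma involves no expectations, and both theorems follow from it.

\begin{lem}\label{lem:path}
Assume A1--A3, $T_1\ge8$ and $\eta_1\ge1/(3\beta)$. After $K\ge1$ epochs,
\begin{equation}\label{eq:path}
f(x_1^{K+1})-f(x_*)\le\frac{2\eta_1T_1G^2}{T_K}+\frac{M_K}{T_K^2}.
\end{equation}
\end{lem}
\begin{proof}
The product $a=\eta_kT_k$ does not depend on $k$, and $a\beta\ge8/3$. Define the
potential
\[
\Psi^k_t=T_k\left(\frac{r^k_t}{2\eta_k}+\sum_{s=1}^{t-1}H(x^k_s)\right),
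\qquad 1\le t\le T_k+1 .
\]

\emph{A gradient step adds at most $aG^2+T_k\xi^k_t$.} Write $x=x^k_t$ and
$h=h^k_t$. Since $\|g(x)+\lambda h\|^2\le2G^2$, expanding the square and using
the strong convexity of $F$ gives
\begin{align*}
\frac{r^k_{t+1}-r^k_t}{2\eta_k}
&\le\eta_kG^2-\ip{g(x)+\lambda h}{x-x_*}\\
&\le\eta_kG^2+\ip{f'(x)-g(x)}{x-x_*}-\Big(F(x)-f(x_*)+\frac\beta2r^k_t\Big)
=\eta_kG^2+\xi^k_t-H(x).
\end{align*}
Multiplying by $T_k$, we get $\Psi^k_{t+1}\le\Psi^k_t+aG^2+T_k\xi^k_t$.

\emph{A restart adds nothing.} By Jensen's inequality, Lemma~\ref{lem:proj},
Eq.~(\ref{eq:growth}) and $a\beta\ge8/3$, in this order,
\begin{equation}\label{eq:restart}
\Psi^k_{T_k+1}\ \ge\ T_k^2H(\widehat x^k)\ \ge\ T_k^2H(x_1^{k+1})
\ \ge\ \frac{3\beta}4T_k^2\,r_1^{k+1}\ \ge\ \frac2aT_k^2\,r_1^{k+1}
\ =\ \Psi_1^{k+1}.
\end{equation}

\emph{The initial value is at most $T_1aG^2$.} By Eq.~(\ref{eq:growth}) and
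strong convexity,
$\beta r_1^1\le\ip{f'(x_1^1)}{x_1^1-x_*}\le G_1\sqrt{r_1^1}$. So
$r_1^1\le G_1^2/\beta^2\le9\eta_1^2G^2$, and
$\Psi_1^1\le\frac92aG^2\le T_1aG^2$.

The first $K$ epochs contain $2T_K-T_1$ steps. Together with the first two
inequalities in Eq.~(\ref{eq:restart}), this yields
\[
T_K^2H(x_1^{K+1})\le\Psi^K_{T_K+1}\le2T_K\,aG^2+M_K .
\]
Since $H\ge f-f(x_*)$, the lemma follows.
\end{proof}

The main theorem is the expectation of Eq.~(\ref{eq:path}).

\begin{thm}\label{thm:main}
Assume A1--A3, $T\ge T_1\ge8$ and $\eta_1\ge1/(3\beta)$. Then
Algorithm~\ref{alg:epro} makes
\[
k^\dagger=\left\lfloor\log_2\left(\frac T{T_1}+1\right)\right\rfloor
\le\log_2\frac T4
\]
projections onto $\D$, its output satisfies $c(x_1^{k^\dagger+1})\le0$, and
\begin{equation}\label{eq:main}
\E[f(x_1^{k^\dagger+1})]-f(x_*)\le\frac{8\eta_1T_1G^2}{T+T_1}.
\end{equation}
In particular, for $T_1=8$ and $\eta_1=\mu/(2\beta)$,
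\[
\E[f(x_1^{k^\dagger+1})]-f(x_*)\le\frac{32\mu G^2}{\beta(T+8)}
\le\frac{32\mu^2G^2}{\beta(T+8)} .
\]
\end{thm}
\begin{proof}
The output is a projection onto $\D$, so it is feasible. The number $k^\dagger$
is the largest $k$ with $T_1(2^k-1)\le T$, and $T/T_1+1\le T/4$; this gives the
count. Maximality also gives
\begin{equation}\label{eq:last}
4T_{k^\dagger}=2^{k^\dagger+1}T_1>T+T_1 .
\end{equation}
Each $\xi^k_t$ is bounded, because the steps have bounded length, and its mean
given the past is $-\beta r^k_t/4\le0$. Hence $\E[M_{k^\dagger}]\le0$, and
Eq.~(\ref{eq:main}) follows from Eqs.~(\ref{eq:path}) and~(\ref{eq:last}).
\end{proof}

\noindent\textbf{Remark}~The last case is Theorem~1 of~\cite{chen}. We note
three points of comparison. Firstly, we never estimate how infeasible an epoch
average is. The factor $\mu$ enters only through the prescribed step size, and
$\eta_1=1/(2\beta)$ removes it. Secondly, $k^\dagger$ is printed
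in~\cite[Theorem~1]{chen} with a ceiling, whereas the stopping rule and the
inequality $k^\dagger\le\log_2(T/4)$ both require the floor (take $T=9$). If the
rounded-up number of epochs is run, Eq.~(\ref{eq:last}) still holds, and so does
the error bound. Thirdly, the condition $T\ge T_1$ says only that an epoch is
run. Otherwise the output is $x_1^1$, whose error is at most
$G_1\sqrt{r_1^1}\le G_1^2/\beta\le3\eta_1G^2$, so Eq.~(\ref{eq:main}) holds
deterministically.

\medskip
The expectation did not use the term $-\beta r^k_t/4$ in $\xi^k_t$. That term
absorbs the fluctuations of the noise and gives the following tail bound, which
is proved in the supplement.

\begin{thm}\label{thm:hp}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
f(x_1^{k^\dagger+1})-f(x_*)\le
\frac8{T+T_1}\left(\eta_1T_1G^2+\frac{G_1^2}\beta\ln\frac1\delta\right).
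\]
\end{thm}

\noindent\textbf{Remark}~This contains Theorem~2 of~\cite{chen}. That theorem
assumes $\|x^k_t-x_*\|\le D$ and takes $\eta_1=\mu/(3\beta)$ and
\[
T_1\ge\max\left(\frac{3C\beta}{\mu G^2},\,9\right),\qquad
C=\left(\frac{8G_1^2}\beta+2G_1D\right)\ln\frac{\lceil2\log_2T\rceil}\epsilon
+2G_1D,
\]
where $\epsilon$ is the failure probability allowed in a single epoch. It
asserts the bound $4\mu^2T_1G^2/(\beta(T+T_1))$. These parameters satisfy
$G_1^2\ln(1/\epsilon)\le C\beta/8\le\mu T_1G^2/24$. So Theorem~\ref{thm:hp}
gives the smaller bound $3\mu T_1G^2/(\beta(T+T_1))$, with failure probability
at most $\epsilon$ for the whole run. Our proof needs no Bernstein inequality,
no decomposition of the variance and no union bound over epochs. It also shows
that $T_1=8$ serves every confidence level.

\section{CONCLUSIONS}

We proved the optimal rate of Epro-SGD with a potential that pays a fixed price
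for each gradient step and nothing for a restart. The bounds in expectation and
with high probability are two consequences of the same pathwise inequality, and
both are at least as strong as the original ones. The dual averaging variant
Epro-ORDA of~\cite{chen} is a different algorithm and is not treated here.

\section*{SUPPLEMENTAL MATERIALS}

\subsection*{Proof of Theorem~\ref{thm:hp}}

Hoeffding's lemma~\cite{hoeffding} states that if $|X|\le b$, then
$\E[e^{\sigma(X-\E X)}]\le e^{\sigma^2b^2/2}$ for all real $\sigma$. Apply it,
given the past, to $X=-\ip{g(x^k_t)}{x^k_t-x_*}$ with $b^2=G_1^2r^k_t$. For
$0\le\sigma\le\beta/(2G_1^2)$ we obtain
\[
\E\big[e^{\sigma\xi^k_t}\mid\text{past}\big]
\le\exp\left(\Big(\frac{\sigma^2G_1^2}2-\frac{\sigma\beta}4\Big)r^k_t\right)
\le1 .
\]
Let $K=k^\dagger$ and $\tau=\beta/(2G_1^2T_K)$. The value $\sigma=\tau T_k$ is
admissible for every $k\le K$, so successive conditioning gives
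$\E[e^{\tau M_K}]\le1$. By Markov's inequality, with probability at least
$1-\delta$,
\[
M_K\le\frac1\tau\ln\frac1\delta=\frac{2G_1^2T_K}\beta\ln\frac1\delta .
\]
Substitute this into Eq.~(\ref{eq:path}) and use Eq.~(\ref{eq:last}). \qed

\subsection*{Notes on the Assumptions}

In~\cite{chen}, A3 is written as a lower bound $\rho$ on the minimum norm of the
\emph{nonzero} subgradients of $c$ on $\{c=0\}$. This implies our wording. For
that minimum to be defined, there must be $x_0$ with $c(x_0)=0$ and a nonzero
$v_0\in\partial c(x_0)$. Suppose that $0\in\partial c(y)$ for some $y$ with
$c(y)=0$. Then $c\ge0$ everywhere, so $0\in\partial c(x_0)$. As
$\partial c(x_0)$ is convex, it contains $sv_0$ for all $s\in(0,1)$, which
contradicts the lower bound. An empty minimum cannot be admitted in~\cite{chen}
either, since $c(x)=\sqrt{1+x^2}-1$ on $\R$ would then violate their Lemma~1.

Our use of A1 and A2 at the generated points is weaker than the uniform bounds
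stated in~\cite{chen}. If $\B$ is bounded, take a ball centered at $x_*$ that
contains $\B$ and $x_1^1$. Averaging and $\Pj_\D$ both preserve this ball, so it
contains every $x^k_t$. It then suffices to have A1 and A2 on a bounded set that
does not depend on $\lambda$ or on the step sizes, which is compatible with
strong convexity.

\end{document}
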